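\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,graphicx,tikz}
\usetikzlibrary{automata}

\newcommand{\sure}{\mathtt{S}}
\newcommand{\thr}[2]{\mathtt{Pr}_{#1}(#2)}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\tprob}{\mathbf{P}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Stay}{\mathsf{Stay}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\hub}{\mathit{hub}}
\newcommand{\ack}{\mathit{ack}}
\newcommand{\wait}{\mathit{wait}}

\begin{document}
\title{Memory Beyond a Step Counter in Markov Decision Processes with Sure Parity and Multiple Threshold Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memory for Sure Parity and Multiple Threshold Objectives}
\institute{}
\maketitle

\begin{abstract}
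Meeting one parity objective on all plays of a Markov decision process (MDP), and a second one with probability one, can require infinite memory. Berthon, Katoen and Winkler asked whether a step counter and one bit are enough. We show that they are not. We then determine the worst-case number of memory modes needed next to a step counter for one sure parity objective and $n$ parity or Muller objectives with probability thresholds. This number is (a) $n+2$ in countable MDPs if all thresholds are strict, (b) $n+2$ in finite MDPs with arbitrary thresholds, and (c) $n+3$ in countable MDPs with arbitrary thresholds. In (a) and (b) the sure objective may be any Muller objective whose Zielonka tree has memory number $m$, and the worst case is then $m+n+1$. Modes are updated on transitions. Our strategies randomize only in their initial mode, and are deterministic for $n=1$. The lower bounds allow arbitrary randomization.
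\end{abstract}

\section{Introduction}

Beyond worst-case synthesis~\cite{BFRR17} asks for one controller that is correct against the worst environment and performs well against a stochastic one. In a \emph{Markov decision process} (MDP), this amounts to combining a \emph{sure} objective, which no play may violate, with \emph{threshold} objectives, each of which has to hold with a given probability. In a finite MDP, a single parity objective of either kind needs no memory. One of each kind can already require infinite memory~\cite{BRR17}.

This says little about what a controller has to store. Infinite memory may mean the entire history, or just a \emph{step counter}, which does not depend on what happens in the play. We therefore grant the controller a step counter and ask how much it must remember about the play itself.

\subsubsection{Running example}
A plant sends reports to a supervisor. Before each report, its controller chooses between normal operation ($a$) and a costly fail-safe operation ($b$). A report is acknowledged with probability $1/2$, and the next one is due after a random delay. The hard requirement is that, if acknowledgements cease, normal operation must eventually cease too. The soft requirement is that, with probability one, fail-safe operation is chosen only finitely often. Figure~\ref{fig:run} shows the MDP.

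To meet both, the controller cuts time into periods of growing length. After a period without acknowledgement it plays $b$ until the next acknowledgement, and otherwise it plays $a$. It thus distinguishes three situations: acknowledged in this period, still waiting, and fail-safe. We will see that every strategy with a step counter and two modes that meets the hard requirement meets the soft one with probability~$0$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,every state/.style={minimum size=11mm,inner sep=1pt}]
\node[state,initial,initial text=] (h) at (0,0) {$\hub$};
\node[state] (u) at (2.2,1.2) {$u$};
\node[state] (v) at (2.2,-1.2) {$v$};
\node[state] (g) at (4.4,0) {$\ack$};
\node[state] (w) at (7,0) {$\wait$};
\path[->] (h) edge node[above]{$a$} (u) (h) edge node[above]{$b$} (v)
 (u) edge (g) (v) edge (g) (g) edge (w)
 (u) edge[bend left=15] (w) (v) edge[bend right=15] (w)
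 (w) edge[loop right] (w);
\draw[->,rounded corners] (w) -- (7,-2.1) -- (0,-2.1) -- (h);
\end{tikzpicture}
\caption{The running example. All random choices are uniform. The sure objective gives priority $2$ to $\ack$, $1$ to $u$, and $0$ to the other states. Almost surely, $v$ is to be visited finitely often.}
\label{fig:run}
\end{figure}

\subsubsection{This paper}
Berthon, Katoen and Winkler~\cite{BKW24} solve finite MDPs with a sure parity objective and $n$ thresholds on reaching sinks, where finite memory suffices. They name $n$ \emph{parity} thresholds as a next step, and point out that the memory requirement is open even for one almost-sure parity objective. As a candidate they propose 1-bit Markov strategies, that is, a step counter and two modes. We settle the memory question for every $n$, in finite and in countable MDPs. Our bounds depend neither on the MDP, nor on the number of priorities, nor on the values of the thresholds.

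\begin{table}[t]
\caption{Memory requirements. New results are in bold. Each is attained by some instance (Theorem~\ref{thm:lower}). Parity objectives are Muller objectives with $m=1$.}
\label{tab:results}
\centering
\resizebox{\textwidth}{!}{\setlength{\tabcolsep}{4pt}%
\begin{tabular}{lllll}
\toprule
\textit{Sure objective} & \textit{Threshold objective(s)} & \textit{MDP} & \textit{Memory} & \textit{Reference}\\
\midrule
-- & 1 parity & countable & counter, 2 modes & \cite{KMST20}\\
parity & 1 parity & finite & infinite & \cite{BRR17}\\
parity & $n$ sink reachability & finite & finite & \cite{BKW24}\\
\textbf{Muller} & \textbf{$n$ Muller, strict} (a) & \textbf{countable} & \textbf{counter, $m+n+1$ modes} & \textbf{Thm.~\ref{thm:strict}}\\
\textbf{Muller} & \textbf{$n$ Muller} (b) & \textbf{finite} & \textbf{counter, $m+n+1$ modes} & \textbf{Thm.~\ref{thm:general}}\\
\textbf{parity} & \textbf{$n$ Muller} (c) & \textbf{countable} & \textbf{counter, $n+3$ modes} & \textbf{Thm.~\ref{thm:general}}\\
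\bottomrule
\end{tabular}}
\end{table}

\subsubsection{Contributions}
Table~\ref{tab:results} lists the results. For one sure and one almost-sure parity objective, the answer is \emph{three} modes in finite MDPs and \emph{four} in countable MDPs.

(a) With strict thresholds, a strategy may give up on unlucky plays and from then on pursue only the sure objective. This takes $m+n+1$ modes (Section~\ref{sec:strict}).

(b) With non-strict thresholds, it can be necessary to bring almost every unlucky play back. A play may then be abandoned and retried infinitely often, and must still meet the sure objective. In finite MDPs this costs no further mode. The proof uses a game in which one player announces an entire path and the other may interrupt it anywhere (Section~\ref{sec:finite}).

(c) In countable MDPs, single paths are too unlikely to be useful. For a sure parity objective we instead let plays climb through the even priorities, each of which permits the moves needed to reach the next. Only two consecutive levels are in use at any time, which costs one more mode (Section~\ref{sec:ladder}).

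Section~\ref{sec:lower} proves matching lower bounds. In particular, the gap between finite and countable MDPs is real.

\subsubsection{Related work}
Sure parity with one parity threshold was solved for finite MDPs in~\cite{BRR17}, from which we take the idea of growing deadlines. Boolean combinations with qualitative thresholds are treated in~\cite{BGR20}, and stochastic games in~\cite{CP19}. Doyen and Guha~\cite{DG26} construct sure-almost-sure strategies for finite games using unbounded counters, and identify parity indices for which finite or no memory suffices. Yamauchi and Tei~\cite{YT26} bound the size of optimal finite controllers under a sure constraint, when such controllers exist. Their bound depends on the arena and its probabilities. To our knowledge, no bound independent of the MDP was known for the general case, even with a step counter, and sure constraints had not been studied in the strategy complexity of countable MDPs.

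Without a sure objective, Kiefer, Mayr, Shirmohammadi and Totzke show that a step counter and one bit suffice in countable MDPs for B\"uchi~\cite{KMST19} and parity~\cite{KMST20} objectives. Our \emph{checks} adapt their use of a bit to record a pending visit, and our \emph{regions} follow their use of L\'evy's zero-one law.

Multiple thresholds are commonly handled by convexity~\cite{EKVY08}. We pass to a face of the achievable set and surround the target point by approximations that stay in this face. This follows~\cite{BKW24} and the lexicographic argument of Main and Randour~\cite{MR25}. The main new ingredients are the two recovery schemes of Section~\ref{sec:general} and the lower bounds.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A \emph{direction} is a vector $\ell\in\mathbb R^n$ with $\|\ell\|_1=1$.

\subsection{MDPs, Strategies, and Objectives}

An MDP $\Gamma=(S,\mathit{Act},\tprob)$ has countable sets of states and actions. Every state $s$ has at least one enabled action $a$, and then $\tprob(s,a,\cdot)$ is a distribution on $S$, possibly with infinite support. The MDP is \emph{finite} if $S$ and $\mathit{Act}$ are. A \emph{transition} is a triple $(s,a,s')$ with $\tprob(s,a,s')>0$. A \emph{path} is a sequence $s_0a_0s_1\dots$ of transitions. Infinite paths are \emph{plays} and finite ones are \emph{histories}. Unless stated otherwise, they start in a fixed initial state $s_0$.

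A \emph{strategy} $\sigma$ maps histories to distributions on enabled actions, and induces a measure $\prob^\sigma$ on plays. A path is \emph{consistent} with $\sigma$ if each of its actions has positive probability after the preceding prefix. The behaviour of $\sigma$ after a history $h$ is denoted by $\sigma_h$. The sub-MDP $\Gamma_\sigma$ consists of the states and state-action pairs that occur on consistent histories. A \emph{mixture} picks one of finitely many strategies at random at the start. It is equivalent to a strategy whose consistent plays are those of its components.

A \emph{restriction} $A$ assigns to each state a nonempty set $A(s)$ of enabled actions, and an \emph{$A$-strategy} uses only these. For a measurable set $\Omega$ of plays, $\val_A(\Omega)(s)$ is the supremum of its probability from $s$ over all $A$-strategies. An \emph{$N$-step rule} chooses, for $N$ steps, an action as a function of the time and the current state.

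A \emph{Muller objective} $\Phi$ is given by a colouring of $S$ with a finite set $C$ and a family of \emph{accepted} subsets of $C$. It contains a play if the set $\Inf$ of colours seen infinitely often is accepted. A \emph{parity} objective has a bounded priority function $\rho\colon S\to\mathbb N_0$ as its colouring and accepts the sets with an even maximum. A \emph{co-B\"uchi} objective requires a set of states to be visited finitely often. All these objectives are prefix-independent.

For nonempty $X\subseteq C$, let $X_1,\dots,X_k$ be the maximal nonempty subsets of $X$ whose acceptance differs from that of $X$. These are the children of $X$ in the Zielonka tree~\cite{Zie98}. Put $m(X)=1$ if $k=0$. Otherwise put $m(X)=\sum_i m(X_i)$ if $X$ is accepted, and $m(X)=\max_i m(X_i)$ if it is not. The \emph{memory number} of $\Phi$ is $m(\Phi)=m(C)$. It is $1$ for parity objectives.

\subsection{Multi-Objectives and Markov Strategies}

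We consider formulas
\[
 \varphi \;=\; \sure(\Phi)\wedge\bigwedge_{i=1}^n\thr{\sim_i p_i}{\Psi_i}
\]
with $n\ge1$, Muller objectives $\Phi,\Psi_1,\dots,\Psi_n$, relations ${\sim_i}\in\{>,\ge\}$ and $p_i\in[0,1]$. A strategy is \emph{sure} if all its consistent plays are in $\Phi$. Its \emph{vector} is $\vect x(\sigma)=(\prob^\sigma(\Psi_i))_{i\in[n]}$. It satisfies $\varphi$ if it is sure and $x_i(\sigma)\sim_i p_i$ for all $i$.

We write $m=m(\Phi)$. From now on, $\Inf$ refers to the product of the $n+1$ colourings. A value $X$ of $\Inf$ determines whether $\Phi$ holds, and it determines the vector $\chi(X)\in\{0,1\}^n$ that indicates which $\Psi_i$ hold.

\begin{definition}[Markov strategy with $k$ modes]
Such a strategy has a set $Q$ of $k$ modes and an initial distribution on $Q$. At time $t$, in mode $q$ and state $s$, it draws an action $a$ from a distribution depending on $(t,q,s)$. After the transition $(s,a,s')$, it draws the next mode from a distribution depending on $(t,q,s,a,s')$. It is \emph{initially randomized} if all distributions except the initial one are Dirac, and \emph{deterministic} if all are.
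\end{definition}

The case $k=2$ gives the 1-bit Markov strategies of~\cite{KMST20}. The \emph{configurations} $(t,q,s)$ that are reached with positive probability form a Markov chain. The strategy is sure if every infinite path of this chain satisfies $\Phi$.

\subsection{Existing Results}

\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item \textnormal{(Muller games~\cite{DJW97}; see also~\cite{CO23}.)} Consider a two-player game on a countable coloured graph without dead ends, in which Eve has the Muller objective $\Phi$. She has a deterministic strategy with $m(\Phi)$ modes, updated on each move, that wins from every vertex from which she can win. The initial mode may depend on the vertex.
\item \textnormal{(End components~\cite[Ch.~10]{BK08}.)} In a finite MDP, call a nonempty set $E$ of states an \emph{end component} if each of its states has an action with all successors in $E$, and these actions connect $E$ strongly. Under every strategy, the states visited infinitely often almost surely form an end component. From every state of $E$, some strategy stays in $E$ and almost surely visits all its states infinitely often.
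\item \textnormal{(Martingales~\cite{Wil91}.)} Bounded martingales converge almost surely and in expectation. The probability of an event, conditioned on the first $t$ steps, converges almost surely to the indicator of the event (L\'evy's zero-one law).
\end{enumerate}
\end{theorem}

We also use two standard facts, whose proofs we recall.

\begin{lemma}\label{lem:levy}
Let $\Omega$ be a measurable set of plays that is closed under taking suffixes. Under every $A$-strategy, almost every play with a suffix in $\Omega$ satisfies $\val_A(\Omega)(s_t)\to1$.
\end{lemma}
\begin{proof}
Let $F_j$ be the event that the suffix from time $j$ is in $\Omega$, and let $h_t$ be the history up to time $t$. For $t\ge j$ we have $\prob(F_j\mid h_t)\le\prob(F_t\mid h_t)\le\val_A(\Omega)(s_t)$. Almost surely on $F_j$, the left-hand side tends to $1$. \qed
\end{proof}

\begin{lemma}\label{lem:rule}
Fix a restriction, to be obeyed by all strategies and rules, and let $\delta>0$.
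\begin{enumerate}
\item For all $N$ and $f\colon S\to[0,1]$, some $N$-step rule maximizes $\expect[f(s_N)]$ up to $\delta$.
\item Declare some transitions \emph{final} and give them payoffs in $[0,1]$. Let $u(s)$ be the supremum, over strategies from $s$, of the expected payoff of the first final transition ($0$ if there is none). For every sub-distribution $\nu$ on $S$, there are $N\ge1$ and an $N$-step rule that, from $\nu$, collects expected payoff at least $\sum_s\nu(s)u(s)-\delta$ within $N$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, use backward induction and choose in each step an action that is optimal up to $\delta/N$. For the second, the optimal $N$-step payoffs increase pointwise to $u$ by monotone convergence. Choose $N$ such that their $\nu$-average is within $\delta/2$ of its limit, and use backward induction with error $\delta/2$. \qed
\end{proof}

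\section{A Sure Objective and $n$ Strict Thresholds}\label{sec:strict}

We begin with the case in which a small loss of probability is affordable.

\begin{theorem}\label{thm:strict}
Let $\Gamma$ be a countable MDP and let all thresholds of $\varphi$ be strict. If some strategy satisfies $\varphi$, then so does an initially randomized Markov strategy with $m+n+1$ modes. For $n=1$ it can be chosen deterministic.
\end{theorem}

\begin{example}
In Figure~\ref{fig:run}, play $a$ as long as every period contains an acknowledgement, and play $b$ forever after the first period that does not. This takes three modes. With sufficiently long periods, it meets the soft requirement with probability as close to $1$ as desired.
\end{example}

All our strategies cut time into consecutive finite \emph{phases}. The step counter determines the current phase and the position in it. We construct the phases one after another, so each may depend on the distribution of configurations at its start. A change of mode prescribed at a given time is merged into the update on the preceding transition, or into the initial mode.

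\begin{definition}[Goal, home]
For $Z\subseteq S$ and a sequence $T=(T_1,T_2,\dots)$ of \emph{targets} $T_j\subseteq S$, let $\Stay(Z,T)$ be the set of plays that are always in $Z$ and visit every target infinitely often. The \emph{goal} given by $(Z,T)$ is the set of plays with a suffix in $\Stay(Z,T)$.

A \emph{home} is a finite family of pairwise disjoint \emph{regions} $R_i\subseteq S$, each with a restriction $A_i$, a sequence of targets $T^i$, and a weight $\alpha_i\in[0,1]$. We write $\Stay_i=\Stay(R_i,T^i)$. The \emph{potential} is $w(s)=\alpha_i\cdot\val_{A_i}(\Stay_i)(s)$ for $s\in R_i$, and $w(s)=0$ outside the regions.
\end{definition}

For instance, the set $\{\Inf=X\}$ is a goal. Here $Z$ consists of the states with a colour in $X$, and the targets are the colour classes of $X$.

A strategy \emph{runs} a home with one dedicated mode and a shared \emph{spare} mode. It may let a play \emph{arrive} at a state of a region $R_i$. The play then takes the dedicated mode and is \emph{settled} until it is \emph{dropped}, that is, handed to other modes. A settled play uses actions of $A_i$, and is dropped as soon as it leaves $R_i$.

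A \emph{check of index $j$} is a phase at whose start all plays settled in this home take the spare mode. Such a play returns to the dedicated mode on its next transition into $R_i\cap T^i_j$. It is dropped if this has not happened by the end of the phase. During a check there are no arrivals, and no other play uses the spare mode. If every index is checked infinitely often, then \emph{every} play that stays settled forever has a suffix in some $\Stay_i$.

Theorem~\ref{thm:strict} rests on three lemmas. The first says that running a home loses almost no potential.

\begin{lemma}\label{lem:upkeep}
Let $\varepsilon>0$. However the other phases are chosen, the actions of settled plays and the lengths of the checks can be chosen such that, at every phase boundary $t$,
\[
 \expect\big[w(s_t)\cdot\mathbf 1\{\text{settled at time }t\}\big]\;\ge\;
 \expect\Big[\sum_{\text{arrival times }t'\le t}w(s_{t'})\Big]-\varepsilon .
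\]
\end{lemma}

The second separates different goals in the state space, so that no memory is needed to tell them apart.

\begin{lemma}\label{lem:regions}
Let $g_1,\dots,g_k$ be goals given by pairs $(Z_i,T^i)$, let $A_1,\dots,A_k$ be restrictions, and let $0<\theta<1$. There are pairwise disjoint regions $R_i\subseteq Z_i$ such that, for every $i$:
\begin{enumerate}
\item under every $A_i$-strategy, almost every play in $g_i$ visits $R_1\cup\dots\cup R_i$ infinitely often;
\item from every state of $R_i$, some $A_i$-strategy yields a suffix in $\Stay_i$ with probability greater than $\theta$.
\end{enumerate}
\end{lemma}

The third matches a given strategy in one direction.

\begin{lemma}\label{lem:track}
Let $g_X\subseteq\{\Inf=X\}$ be goals, one for each $X$ accepted by $\Phi$. Let $\tau$ be a strategy that almost surely meets one of them, $\ell$ a direction, and $\varepsilon>0$. There are a home with $\Stay_X\subseteq g_X$ for all $X$ and, for every sufficiently large $N$, an $N$-step rule with the following property.

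Suppose that a strategy follows the rule, lets the play arrive at time $N$ if it is in a region, and drops it otherwise. Suppose that it then runs the home as in Lemma~\ref{lem:upkeep}, with no further arrivals, and checks every index infinitely often. Then its vector $\vect z$ satisfies $\ell\cdot\vect z\ge\ell\cdot\vect x(\tau)-4\varepsilon$, whatever it does with dropped plays.
\end{lemma}

We call such a rule together with its home a \emph{track}. The dedicated mode of the home also serves to follow the rule.

\subsection{Proof of Lemma~\ref{lem:upkeep}}

In the dedicated mode, at time $t$ and in a state $s\in R_i$, play an action $a\in A_i(s)$ with
\[
 \sum_{s'\in R_i}\tprob(s,a,s')\,w(s')\ge w(s)-\varepsilon2^{-t-2}.
\]
Conditioning on the first step shows that such an action exists.

Consider a check of index $j$ that starts at time $t$. Declare a transition from $R_i$ final if it leaves $R_i$, with payoff $0$, or if it enters a state $s'\in R_i\cap T^i_j$, with payoff $w(s')$. On every play of $\Stay_i$, the first final transition exists and is of the second kind. Conditioning on it shows that $u\ge w$, with $u$ as in Lemma~\ref{lem:rule}(2). Apply that lemma to the sub-distribution of settled plays, with $\delta=\varepsilon2^{-t-2}$. It provides the length of the check and the actions in the spare mode. The expected potential that returns to the dedicated mode is at least the expected potential that left it, minus $\delta$.

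All losses together are at most $2\sum_{t\ge0}\varepsilon2^{-t-2}=\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:regions}}

Define inductively
\[
 \Omega_i=\Stay\big(Z_i\setminus(R_1\cup\dots\cup R_{i-1}),\,T^i\big),\qquad
 R_i=\{s\mid\val_{A_i}(\Omega_i)(s)>\theta\}.
\]
Then $R_i\subseteq Z_i\setminus(R_1\cup\dots\cup R_{i-1})$. By Lemma~\ref{lem:levy}, under an $A_i$-strategy almost every play with a suffix in $\Omega_i$ eventually stays in $R_i$, and thus has a suffix in $\Stay_i$. This gives the second item. It also gives the first, since a play in $g_i$ that visits $R_1\cup\dots\cup R_{i-1}$ finitely often has a suffix in $\Omega_i$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Give $g_X$ the weight $(1+\ell\cdot\chi(X))/2\in[0,1]$. Number the goals $g_1,\dots,g_k$ such that their weights satisfy $\alpha_1\ge\dots\ge\alpha_k$. The goals are disjoint, so
\[
 V:=\sum_i\alpha_i\prob^\tau(g_i)=\frac{1+\ell\cdot\vect x(\tau)}2 .
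\]
We may assume $\varepsilon<1$. Take the regions of Lemma~\ref{lem:regions}, with all actions allowed and $\theta=1-\varepsilon/4$.

Define a strategy $\tau'$ as follows. It follows $\tau$ for $t$ steps, and \emph{predicts} $i$ if the conditional probability of $g_i$ then exceeds $1/2$. In that case it continues with $\tau$ until it visits some $R_j$ with $j\le i$, and switches to the strategy of Lemma~\ref{lem:regions}(2). By Lemma~\ref{lem:regions}(1) and $\alpha_j\ge\alpha_i$,
\[
 \sum_j\alpha_j\prob^{\tau'}(\text{some suffix is in }\Stay_j)\ \ge\
 \theta\sum_i\alpha_i\prob^\tau(g_i\text{ holds and $i$ is predicted}).
\]
By L\'evy's law the right-hand side tends to $\theta V$ as $t\to\infty$. Fix $t$ such that it exceeds $V-\varepsilon/2$. Under $\tau'$,
\[
 \expect[w(s_N)]\ge\sum_j\alpha_j\prob^{\tau'}(\text{the suffix from time $N$ is in }\Stay_j),
\]
which exceeds $V-\varepsilon/2$ for all large $N$. For each such $N$, Lemma~\ref{lem:rule}(1) gives a rule with $\expect[w(s_N)]\ge V-\varepsilon$.

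Now take a strategy as in the statement. By Lemma~\ref{lem:upkeep}, we have $\sum_j\alpha_j\prob(\text{settled in }R_j)\ge V-2\varepsilon$ at every phase boundary after time $N$. These events decrease with time, so the bound also holds for being settled in $R_j$ forever, which implies $g_j$. Since $1+\ell\cdot\chi(\Inf)\ge0$ on all other plays, $(1+\ell\cdot\vect z)/2\ge V-2\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:strict}}

Let $\sigma$ satisfy $\varphi$, and work in $\Gamma_\sigma$. Consider the game in which Eve picks actions and her opponent picks successors. She can enforce $\Phi$ from every state, by picking actions in the support of a suitable $\sigma_h$. By Theorem~\ref{thm:known}(1) she can do so with $m$ modes. Dropped plays follow this strategy forever.

Choose $\eta>0$ with $x_i(\sigma)\ge p_i+3\eta$ for all $i$. Let $\Lambda$ be a finite $\eta$-net, in the $1$-norm, of the nonnegative directions. For each $\ell\in\Lambda$ take a track for the goals $g_X=\{\Inf=X\}$, with $\tau=\sigma$ and $\varepsilon=\eta/4$. All tracks use the same $N$, and the initial mode selects one of them. After the first $N$ steps we proceed in rounds. Round $r$ consists of checks of the indices $1,\dots,r$ for each track in turn, so one spare mode serves all tracks. For each track, Lemma~\ref{lem:upkeep} is applied conditionally on starting in it.

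Every play is either dropped or meets a goal, and hence satisfies $\Phi$. Let $\vect z_\ell$ be the vector obtained by starting in the track for $\ell$. Then $\ell\cdot(\vect z_\ell-\vect p)\ge2\eta$. So for every nonnegative direction $\ell'$, some $\ell\in\Lambda$ has $\ell'\cdot(\vect z_\ell-\vect p)\ge\eta$. The convex hull of the $\vect z_\ell$ therefore cannot be separated from the open orthant above $\vect p$, and contains a point of this orthant.

Move this point along $(1,\dots,1)$ as far as the hull permits. The result lies in a face of dimension at most $n-1$. By Carath\'eodory's theorem it is a convex combination of at most $n$ of the $\vect z_\ell$. Use the coefficients as the initial distribution. Keep all phases, and delete the modes of the other tracks, which are never entered. At most $m+n+1$ modes remain. \qed

\section{A Sure Objective and $n$ Arbitrary Thresholds}\label{sec:general}

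We now allow any mixture of strict and non-strict thresholds. Our main result is the following.

\begin{theorem}\label{thm:general}
If some strategy satisfies $\varphi$ in $\Gamma$, then so does an initially randomized Markov strategy with
\begin{enumerate}
\item $m+n+1$ modes, if $\Gamma$ is finite;
\item $n+3$ modes, if $\Gamma$ is countable and $\Phi$ is a parity objective.
\end{enumerate}
For $n=1$ the strategy can be chosen deterministic.
\end{theorem}

\begin{example}
To reach probability one in Figure~\ref{fig:run}, dropped plays have to resume action $a$. They cannot simply do so at prescribed times, since some play would then visit $u$ infinitely often and never visit $\ack$. The return has to be earned, here by an acknowledgement. In general, earning it requires moves that themselves endanger $\Phi$ and have to be earned first.
\end{example}

We isolate this difficulty as follows. A \emph{task} consists of a sure strategy $\sigma$ and finitely many goals in $\Gamma_\sigma$, each contained in $\Phi$, such that $\sigma$ almost surely meets one of them.

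\begin{definition}[Recovery scheme]
A \emph{recovery scheme} for a task operates in $\Gamma_\sigma$. Its modes are some \emph{base} modes, at least one spare mode, and the dedicated mode of a \emph{default home} in which every $\Stay_i$ is contained in a goal. It specifies how to play in base modes, and assigns to each state the base mode that a play takes when dropped there. It also specifies a phase called a \emph{rescue}, at whose end no play is in a spare mode. Arrivals in the default home occur only in rescues.

For every sequence of rounds, each consisting of a rescue followed by finitely many checks of this or other homes, we require:
\begin{description}
\item[(R1)] Arrivals in the default home occur only at states with $w\ge1/2$. There is a constant $\gamma>0$ such that each rescue can be chosen to produce an arrival with probability at least $\gamma\beta$, where $\beta$ is the probability of being in a base mode at its start.
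\item[(R2)] Every play that is at some time in a base mode, and does not end up settled forever in the default home, satisfies $\Phi$.
\end{description}
\end{definition}

Theorem~\ref{thm:general} follows from three lemmas.

\begin{lemma}\label{lem:finite}
In a finite MDP, every task has a recovery scheme with $m+2$ modes.
\end{lemma}

\begin{lemma}\label{lem:ladder}
In a countable MDP with a parity objective $\Phi$, every task has a recovery scheme with $4$ modes.
\end{lemma}

\begin{lemma}\label{lem:face}
Let $\vect y$ be the vector of a sure strategy. There are an affine subspace $U\subseteq\mathbb R^n$, of some dimension $d$, and sure strategies $\sigma_0,\dots,\sigma_d$ whose vectors span a $d$-simplex in $U$ with barycentre $\vect y$. For their uniform mixture $\sigma$ there are goals $g_X\subseteq\{\Inf=X\}$, one for each $X$ accepted by $\Phi$, such that
\begin{enumerate}
\item $\sigma$ and these goals form a task;
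\item every strategy in $\Gamma_\sigma$ that almost surely meets one of the goals has its vector in $U$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:finite}}\label{sec:finite}

In a finite MDP, membership in a goal depends only on the set of states visited infinitely often. Call an end component of $\Gamma_\sigma$ \emph{good} if the plays that visit exactly its states infinitely often meet a goal.

A \emph{plan} is a finite path of $\Gamma_\sigma$, from any state, that ends with two consecutive non-overlapping \emph{tours} of a good end component $E$. A tour is a segment whose set of states is exactly $E$. An \emph{outcome} of a path is obtained by cutting it after one of its actions and appending any successor of that action. In particular, every prefix with at least one transition is an outcome.

\paragraph{A game of plans.}
At a state $s$, Eve announces a plan from $s$. Her opponent picks an outcome, and the game continues from its last state. Eve wins if the concatenation of the outcomes satisfies $\Phi$. Subdividing moves, so that the colours of an outcome are shown one by one, makes this a Muller game on a countable graph.

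Eve wins from every state $s$. She fixes a $\sigma$-consistent history ending in $s$, and keeps its extension by the outcomes consistent. After any consistent history, $\sigma$ almost surely ends in a good end component, by Theorem~\ref{thm:known}(2). Hence some consistent continuation is a plan, and all outcomes of this plan are consistent too. The resulting play is consistent with $\sigma$, so it satisfies $\Phi$.

By Theorem~\ref{thm:known}(1), Eve wins with $m$ modes. Her strategy yields a finite graph $H$. Its vertices are pairs $(s,q)$ of a state and a mode, and every state occurs in some vertex. Each vertex $x$ has a plan $\pi_x$ and, for each outcome of $\pi_x$, an edge labelled with that outcome. Moreover,
\begin{equation}\label{eq:H}
\text{every infinite path of $H$ spells a play in $\Phi$.}
\end{equation}

We may assume that distinct bottom strongly connected components (BSCCs) of $H$ have no state in common. Indeed, suppose that $(s,q)\in B$ and $(s,q')\in B'$ for distinct BSCCs $B,B'$. Redirect all edges into $(s,q')$ to $(s,q)$, and delete $(s,q')$. A path that takes a redirected edge stays in $B$ afterwards, and $B$ is unchanged, so \eqref{eq:H} is preserved. The number of vertices decreases, so this process terminates.

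\paragraph{The default home.}
In each BSCC $B$ choose a vertex $x_B$, and let $E_B$ be the end component of its plan. For $s\in E_B$, take a prefix of $\pi_{x_B}$ that ends with an occurrence of $s$ in the second tour. It labels an edge from $x_B$ to a vertex $\ret(s)\in B$ with state $s$. This prefix contains the first tour, so it visits the same states as the whole plan.

It follows that the sets $E_B$ are pairwise disjoint. They are the regions. In $E_B$ we allow the actions that stay in $E_B$, the targets are the single states of $E_B$, and the weight is $1$. Thus $w=1$ on all regions.

\paragraph{Base modes.}
The base modes are the $m$ modes of Eve, and a play in a base mode is always at a vertex $x$ of $H$. It takes the first action of $\pi_x$ and follows the edge of the resulting one-step outcome. A play dropped at $s\in E_B$ continues at $\ret(s)$. A play dropped at another state continues at any fixed vertex with that state.

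\paragraph{Rescues.}
For each vertex $x$ fix a \emph{route}: the concatenated labels of a path of $H$ from $x$ to some $x_B$, followed by $\pi_{x_B}$. A \emph{slot for $x$} lasts as many steps as this route. A play that is at $x$ when the slot starts takes the spare mode and plays the actions of the route. The step counter gives its position. If it completes the route, it arrives in $E_B$.

If a transition deviates from the route, then the path taken in the slot is an outcome of the route. It consists of complete edge labels followed by an outcome of the current plan, so it is spelled by a path of $H$ from $x$. The last vertex of this path is determined by the time and the new state. The play continues there in a base mode. All other plays in base modes make base moves during the slot.

A rescue is a fixed sequence of slots, built by treating the vertices one at a time. For the current vertex, pick an evolution of positive probability from it through the slots built so far. If this evolution contains no arrival, it ends at some vertex $x$, and we append a slot for $x$. In the end, every vertex leads to an arrival with positive probability. The least of these probabilities is a constant $\gamma$ for (R1).

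\paragraph{Proof of (R2).}
From its first time in a base mode, a play as in (R2) is an infinite concatenation of edge labels of $H$ and finite \emph{excursions}. An excursion starts at some $x_B$, consists of $\pi_{x_B}$ followed by a path inside $E_B$ to some state $s$, and ends at $\ret(s)$. It visits the same states as the label of the edge from $x_B$ to $\ret(s)$. Replacing each excursion by this edge gives a path of $H$ with the same set $\Inf$. By \eqref{eq:H}, the play satisfies $\Phi$. \qed

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{sec:ladder}

Let $\rho$ be the priority function of $\Phi$, and let $\bar e$ be an even upper bound on it. We use ordinal signatures in the style of~\cite{EJ91}, defined on the histories consistent with $\sigma$.

For odd $j<\bar e$, write $h'\prec_jh$ if $h'$ properly extends $h$ and the largest priority among the source states of the added transitions is $j$. Since $\sigma$ is sure, $\prec_j$ is well-founded. Let $\sig_j(h)$ be the ordinal rank of $h$ in it, and let $\sig(h)$ be the tuple of these ranks. Tuples are compared lexicographically, largest index first. We write $x|_p$ for the part of a tuple $x$ with indices at least $p$. Note that $x\le y$ implies $x|_p\le y|_p$.

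Let $h$ end in $s$, and let $h'$ extend it by one transition. For odd $j\ge\rho(s)$, the relation $h''\prec_jh'$ implies $h''\prec_jh$. For odd $j=\rho(s)$ we also have $h'\prec_jh$. Hence, for all $p\ge\rho(s)$,
\begin{equation}\label{eq:sig}
 \sig(h')|_p\le\sig(h)|_p,\quad\text{strictly if $p=\rho(s)$ and $p$ is odd.}
\end{equation}
For a state $s$ of $\Gamma_\sigma$, let $\mu(s)$ be the least signature of a consistent history ending in $s$, and let $h_s$ be a history that attains it.

Let $e\ge0$ be even, and consider a transition from $s$ to $s'$.
\begin{itemize}
\item It is \emph{$e$-safe} if, for $p=\max(\rho(s),e)$, we have $\mu(s')|_p\le\mu(s)|_p$, strictly if $p$ is odd.
\item It \emph{earns $e$} if $\rho(s)\ge e$ or $\mu(s')|_e<\mu(s)|_e$.
\end{itemize}
Let $A^e(s)$ be the set of actions all of whose transitions are $e$-safe. These sets grow with $e$, and $A^{\bar e}$ allows all actions. By \eqref{eq:sig}, $A^0(s)$ contains the support of $\sigma(h_s)$. So each $A^e$ is a restriction.

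\medskip\noindent\emph{Claim A. Suppose that a play has the following property for every even $e\ge2$: if infinitely many of its transitions are not $(e-2)$-safe, then infinitely many earn $e$. Then the play satisfies $\Phi$.}

\smallskip
Assume that the largest priority seen infinitely often is an odd number $j$. Let $e\ge j-1$ be the least even number such that all but finitely many transitions are $e$-safe. If $e=j-1$, then $\mu(s_t)|_j$ is eventually non-increasing, and decreases at each late occurrence of priority $j$. If $e>j$, then $\mu(s_t)|_e$ is eventually non-increasing. By minimality of $e$, infinitely many transitions earn $e$, and the late ones can do so only by decreasing $\mu(s_t)|_e$. Both cases contradict well-foundedness. This proves Claim~A.

\paragraph{The default home.}
List all pairs $(e,g)$ of an even \emph{level} $e\le\bar e$ and a goal $g$, in order of increasing level. Apply Lemma~\ref{lem:regions} to this list, with restriction $A^e$ for the pair $(e,g)$ and $\theta=1/2$. All weights are $1$. An \emph{$e$-gate} is a state with $w\ge1/2$ in a region of level at most $e$. Call a transition \emph{$e$-successful} if it enters an $e$-gate or earns $e+2$.

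\medskip\noindent\emph{Claim B. For every even $e\le\bar e$ and from every state, some $A^e$-strategy almost surely takes an $e$-successful transition.}

\smallskip
Call a transition from $s$ to $s'$ a \emph{break} if $\rho(s)>e$ or $\mu(s')|_e<\mu(s)|_e$. Consider the strategy $\tau$ that simulates $\sigma$ from the history $h_s$ of its starting state $s$. After each break, it restarts the simulation from $h_{s'}$, where $s'$ is the new state.

We show that the simulated history $h$, with last state $s$, always satisfies $\sig(h)|_e=\mu(s)|_e$. This holds after each restart. Suppose that it holds for $h$. Let $h'$ be any consistent one-step extension, with last state $s'$, and let $p=\max(\rho(s),e)$. By \eqref{eq:sig},
\[
 \mu(s')|_p\le\sig(h')|_p\le\sig(h)|_p=\mu(s)|_p,
\]
and the middle inequality is strict if $p$ is odd. So the transition is $e$-safe. If it is not a break, then $p=e$ and equality holds throughout, which preserves the invariant. In particular, $\tau$ is an $A^e$-strategy.

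Take a play of $\tau$ that never earns $e+2$. All its priorities are at most $e+1$. Each break decreases $\mu|_e$, either by definition or by $e$-safety at priority $e+1$. The other transitions leave $\mu|_e$ unchanged. So there are finitely many breaks. After any restart, the probability of having no further break and meeting no goal is $0$, since $\sigma$ almost surely meets a goal after every consistent history. Hence almost every play of $\tau$ earns $e+2$ or meets a goal.

In the latter case it almost surely visits a region of level at most $e$, by Lemma~\ref{lem:regions}(1). On the first such visit, switch to the strategy of Lemma~\ref{lem:regions}(2), which is an $A^e$-strategy. By Lemma~\ref{lem:levy}, it enters an $e$-gate with probability greater than $1/2$. Thus, from every state, some $A^e$-strategy succeeds with probability at least $1/3$ within some finite number of steps. Repeating such attempts proves Claim~B.

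\paragraph{Modes and rescues.}
There are one base mode, the dedicated mode, and two spare modes called \emph{climb} and \emph{hold}. Checks use the mode climb. In the modes base and hold, we play a fixed action of $A^0(s)$.

At the start of a rescue, all plays in the base mode change to climb. The rescue consists of stages $e=0,2,\dots,\bar e$. In stage $e$, climbing plays follow a rule with actions in $A^e$ until they take an $e$-successful transition. If this transition enters an $e$-gate, the play arrives there. Otherwise it changes to hold. At the end of the stage, the plays that are still climbing return to base, and the holding plays change to climb. No transition earns $\bar e+2$, so no play is holding after the last stage.

Let $\beta>0$ be the probability of the base mode at the start. By Claim~B and Lemma~\ref{lem:rule}(2), the length and the rule of each stage can be chosen such that climbing plays of total probability at most $\beta/(\bar e+2)$ fail in it. There are $\bar e/2+1$ stages, so an arrival occurs with probability at least $\beta/2$. If $\beta=0$, any lengths and rules will do. This gives (R1).

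\paragraph{Proof of (R2).}
A play as in (R2) is in the base mode infinitely often, counting the instants just before it changes to climb. These times cut a suffix of the play into finite pieces. A transition that is not $(e-2)$-safe can only be taken while climbing in a stage $e'\ge e$, or while settled after an arrival in such a stage. In both cases the play has passed stage $e-2$ in the same piece, by a transition that earns $e$. If there are infinitely many transitions that are not $(e-2)$-safe, they lie in infinitely many pieces. So Claim~A applies. \qed

\subsection{Proof of Lemma~\ref{lem:face}}

Let $K$ be the set of vectors of sure strategies. It is convex, since mixtures of sure strategies are sure. Start with $U=\mathbb R^n$. As long as $\vect y$ is not an interior point of $K\cap U$ relative to $U$, there is a linear functional that is non-constant on $U$ and attains its maximum over $K\cap U$ at $\vect y$. Intersect $U$ with its level set through $\vect y$. The dimension drops each time, so the process stops.

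Collect the functionals, in order, into a linear map $L$. Then $U=\{\vect x\mid L\vect x=L\vect y\}$, and $L\vect y$ is the lexicographic maximum of $L(K)$. Since $\vect y$ is now interior, $K\cap U$ contains a $d$-simplex with barycentre $\vect y$, where $d=\dim U$. This gives $\sigma_0,\dots,\sigma_d$, and their uniform mixture $\sigma$ is sure and has vector $\vect y$.

Let $h$ be a history consistent with $\sigma$ that ends in $s$. Then $L\vect x(\sigma_h)$ is lexicographically maximal among the sure strategies from $s$. Otherwise, changing $\sigma$ after $h$ would give a sure strategy that improves on $L\vect y$. So $\vect v(s):=L\vect x(\sigma_h)$ depends only on $s$.

For each action $a$ in the support of $\sigma(h)$, the vector $\sum_{s'}\tprob(s,a,s')\vect v(s')$ is the $L$-image of the vector of a sure strategy from $s$. It is thus lexicographically at most $\vect v(s)$. The average of these vectors under $\sigma(h)$ is $\vect v(s)$, so each of them equals $\vect v(s)$. Therefore $\vect v(s_t)$ is a bounded martingale under \emph{every} strategy in $\Gamma_\sigma$.

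Let $g_X$ be the goal $\{\Inf=X\}$ with the additional targets
\[
 \{s\mid \|\vect v(s)-L\chi(X)\|_1<1/j\},\qquad j=1,2,\dots
\]
Under $\sigma$, L\'evy's law gives $\vect v(s_t)\to L\chi(\Inf)$ almost surely. This proves the first item. Now let $\tau$ be a strategy in $\Gamma_\sigma$ that almost surely meets a goal. The martingale $\vect v(s_t)$ converges almost surely, and the additional targets force its limit to be $L\chi(\Inf)$. Taking expectations gives $L\vect x(\tau)=\vect v(s_0)=L\vect y$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\vect y$ be the vector of a strategy that satisfies $\varphi$. It suffices to find a sure strategy of the required form whose vector is at least $\vect y$. Apply Lemma~\ref{lem:face}. If $d=n$, some sure strategy exceeds $\vect y$ in every component, and Theorem~\ref{thm:strict} applies. So let $d\le n-1$. We work in $\Gamma_\sigma$ and take the recovery scheme of Lemma~\ref{lem:finite} or Lemma~\ref{lem:ladder}. It has $k=m+2$ or $k=4$ modes, respectively.

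By compactness there is $\eta>0$ such that, for every direction $\ell$ parallel to $U$, some $\sigma_j$ has $\ell\cdot(\vect x(\sigma_j)-\vect y)\ge3\eta$. Let $\Lambda$ be a finite $\eta$-net of these directions. It is empty if $d=0$. Each $\sigma_j$ has positive weight in $\sigma$, so it stays in $\Gamma_\sigma$ and almost surely meets a goal. For each $\ell\in\Lambda$, take a track from Lemma~\ref{lem:track} with such a $\sigma_j$ as $\tau$ and $\varepsilon=\eta/4$. All tracks use the same $N$.

The initial mode is either the mode of a track or the base mode assigned to $s_0$. For now, choose uniformly among these. All dropped plays go to base modes. After the first $N$ steps we proceed in rounds. Round $r$ consists of a rescue, followed by checks of the indices $1,\dots,r$ for each track and for the default home. For a track, we apply Lemma~\ref{lem:upkeep} conditionally on starting in it. For the default home, we apply it with $\varepsilon=1$ under the uniform initial mode, and we choose the rescues for this distribution too.

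\paragraph{The strategy is sure.}
A play that ends up settled forever in some home meets a goal, and thus satisfies $\Phi$. Every other play satisfies $\Phi$ by (R2).

\paragraph{It almost surely meets a goal.}
Since $w\le1$, Lemma~\ref{lem:upkeep} bounds the expected total potential of all arrivals in the default home by $2$. By (R1), the expected number of these arrivals is at most $4$. Let $\beta_r$ be the probability of being in a base mode at the start of round $r$. Again by (R1), $\gamma\sum_r\beta_r\le4$. So, almost surely, there are finitely many arrivals and finitely many rounds that start in a base mode. Such a play ends up settled forever. This conclusion also holds conditionally on each initial mode.

\paragraph{Choice of the initial mode.}
Let $\vect z_0$ and $\vect z_\ell$ be the vectors obtained by starting in the base mode and in the track for $\ell$, respectively. By Lemma~\ref{lem:face}(2), they all lie in $U$. As in the proof of Theorem~\ref{thm:strict}, for every direction $\ell'$ parallel to $U$, some $\ell\in\Lambda$ has $\ell'\cdot(\vect z_\ell-\vect y)\ge\eta$. Hence $\vect y$ lies in the convex hull of $\vect z_0$ and the $\vect z_\ell$.

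If $\vect y=\vect z_0$, as is the case for $d=0$, we start in the base mode. Otherwise, follow the ray from $\vect z_0$ through $\vect y$ to its last point in the hull. This point lies in a face of dimension at most $d-1$. So $\vect y$ is a convex combination of $\vect z_0$ and at most $d\le n-1$ of the $\vect z_\ell$. Use the coefficients as the initial distribution. In both cases, keep all phases and delete the modes of the unused tracks. The resulting strategy is sure, has vector $\vect y$, and has at most $k+n-1$ modes. For $n=1$ it is deterministic. \qed

\begin{remark}
In~\cite{BKW24}, memory updates read states and not transitions. For a finite MDP with one sure and one almost-sure parity objective, this makes no difference. There $d=0$ and $m=1$, and every update in Section~\ref{sec:finite} depends only on the time, the old mode and the new state. It can thus be carried out when the new state is read. So three modes suffice in that format too.
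\end{remark}

\section{Lower Bounds}\label{sec:lower}

None of the bounds can be lowered, even if actions and updates are randomized.

\begin{theorem}\label{thm:lower}
Let $m,n\ge1$. In each of the following cases there is an instance, with co-B\"uchi objectives $\Psi_i$, in which $\sure(\Phi)\wedge\bigwedge_{i=1}^n\thr{\ge1/n}{\Psi_i}$ is satisfiable.
\begin{enumerate}
\item The MDP is finite, $m(\Phi)=m$, and every sure Markov strategy with $m+n$ modes gives probability $0$ to some $\Psi_i$. For $m=1$, $\Phi$ is a parity objective with priorities $0,1,2$.
\item The MDP is countable, acyclic and finitely branching, $\Phi$ is a parity objective with priorities $0,\dots,6$, and no Markov strategy with $n+2$ modes satisfies the formula.
\end{enumerate}
\end{theorem}

The first item also applies to the strict thresholds ${>}\,0$, so it matches both Theorem~\ref{thm:strict} and Theorem~\ref{thm:general}(1). For $m=n=1$ it concerns the running example, and answers the question of~\cite{BKW24} in the negative.

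\subsection{Finite MDPs}

We generalize Figure~\ref{fig:run}. In the initial state $\hub$, action $a_i$ leads to $u_i$ for $i\in[n]$, and action $b_j$ leads to $v_j$ for $j\in[m]$. All other states have one action:
\begin{itemize}
\item $u_i$ moves to $\ack$ or $\wait$, each with probability $1/2$;
\item $v_j$ moves to $\ack$ with probability $1/2$, and otherwise to a uniformly chosen state $c_k$ with $k\in[m]\setminus\{j\}$ (to $\wait$ if $m=1$);
\item $\ack$ and all $c_k$ move to $\wait$;
\item $\wait$ moves to $\wait$ or $\hub$, each with probability $1/2$.
\end{itemize}
Give colour $\top$ to $\ack$, colour $\bot$ to all $u_i$, colour $k$ to $c_k$, and colour $0$ to the other states. The objective $\Phi$ accepts $X$ if
\[
 \top\in X,\qquad\text{or}\qquad \bot\notin X\ \text{ and }\ |X\cap[m]|\ne1 .
\]
For $m=1$ this is a parity objective with priorities $0,1,2$. For $m\ge2$, the only branching node of the Zielonka tree is the accepted set $\{0\}\cup[m]$, whose children are the sets $\{0,k\}$. So $m(\Phi)=m$. The objective $\Psi_i$ requires finitely many visits to $F_i=\{v_1,\dots,v_m\}\cup\{u_k\mid k\ne i\}$.

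\paragraph{The formula is satisfiable.}
Choose $i$ uniformly and make attempts $r=1,2,\dots$, each ending with a visit to $\ack$. In attempt $r$, play $a_i$ up to $r$ times, and after that play $b_1,\dots,b_m$ cyclically. A play with finitely many visits to $\ack$ either stays in $\wait$ forever or cycles through the $b_j$ forever. In both cases it satisfies $\Phi$. Attempt $r$ uses some $b_j$ with probability $2^{-r}$, and ends almost surely. By the Borel--Cantelli lemma, $\Psi_i$ holds almost surely for the chosen $i$.

\medskip
Now suppose that a sure Markov strategy with $m+n$ modes gives positive probability to every $\Psi_i$. We argue in its chain of configurations.

\paragraph{The sure objective occupies $m$ modes.}
Call a configuration outside $\ack$ \emph{low} if no path from it reaches some $u_i$ before $\ack$. The successors of a low configuration are low or at $\ack$. Some configuration at $\wait$ is low. Otherwise we could repeatedly go from $\wait$ to some $u_i$ and back while avoiding $\ack$, which violates $\Phi$. From this low configuration, we can reach $\hub$ at any later time by waiting. Low configurations at $\hub$ play only actions $b_j$.

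For every $j$ and all large $t$, some low configuration at $\hub$ and time $t$ plays $b_j$ with probability one. This is clear for $m=1$. If it failed for some $m\ge2$, there would be infinitely many times at which every low configuration at $\hub$ can play some $b_k$ with $k\ne j$. We could then repeatedly wait for such a time and pass through $v_k$ and $c_j$. This play sees exactly the colours $0$ and $j$ infinitely often, and violates $\Phi$. So there are $m$ distinct low configurations at $\hub$ at every large time.

\paragraph{The thresholds occupy the other $n$ modes.}
Let $f_i(x)$ be the probability of never visiting $F_i$ from configuration $x$. By Lemma~\ref{lem:levy}, applied to the chain, $f_i$ tends to $1$ along some path. So for all large $t$, some configuration at time $t-4$ has $f_i>1-1/128$. From any configuration, the play is at $\hub$ four steps later with probability at least $1/16$. Hence some configuration $x^i_t$ at $\hub$ and time $t$ has $f_i>7/8$.

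At $\hub$ we have $f_i+f_k\le1$ for $i\ne k$, and low configurations have $f_i=0$. So $x^1_t,\dots,x^n_t$ are distinct and not low. Together with the $m$ low ones, they are all the configurations at $\hub$ and time $t$.

\paragraph{Contradiction.}
From $x^1_t$, any action other than $a_1$ leads to $F_1$. After $a_1$, the states $u_1,\wait,\hub$ follow with probability $1/4$. If all configurations reached in this way had $f_1\le1/2$, we would get $1-f_1(x^1_t)\ge1/8$, which is false. So one of them has $f_1>1/2$, and it can only be $x^1_{t+3}$. By induction, the chain has a path that repeats $\hub,u_1,\wait$ forever. This violates $\Phi$. \qed

\subsection{Countable MDPs}

The MDP has levels $l=1,2,\dots$, each with one decision state. There, the available actions are one action of each \emph{grade} $0,1,2$, and $n$ actions $a_1,\dots,a_n$ of grade $3$. An action of grade $j$ leads to a state of its own with priority $\max(0,2j-1)$. A coin is then tossed, which is \emph{lucky} with probability $1/(l+1)$. The \emph{gain} is $\min(j+1,3)$ if the toss is lucky, and $0$ otherwise. The play passes through a state whose priority is twice the gain, and moves on to the next decision state. Decision states have priority $0$. The objective $\Psi_i$ requires that eventually only $a_i$ is chosen.

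\paragraph{The formula is satisfiable.}
Since $\sum_l1/(l+1)$ diverges,the levels can be cut into finite intervals such that the $r$-th interval has no lucky toss with probability at most $2^{-r}$. Choose $i$ uniformly, and use $a_i$ as the action of grade $3$. Play a single grade $j$ throughout each interval, starting with $j=0$. After an interval with a lucky toss, continue with grade $\min(j+1,3)$. Otherwise return to grade $0$.

An interval with odd priority $2j-1$ always follows an interval with priority $2j$, so the strategy is sure. Almost surely, all but finitely many intervals contain a lucky toss, and then $\Psi_i$ holds.

\medskip
Now suppose that a Markov strategy with $n+2$ modes satisfies the formula. Call its configurations at decision states \emph{nodes}. The level determines the time, so each level has at most $n+2$ nodes. An \emph{edge} joins nodes on consecutive levels by an action and a toss that have positive probability.

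\paragraph{Classes of nodes.}
Let $B_4$ be the set of all nodes. For $j=3,2,1$, let $B_j$ consist of the nodes of $B_{j+1}$ from which no path of edges of gain less than $j$, not even the empty path, leads to a node that can play a grade at least $j$. Nodes of $B_j$ play only grades less than $j$, and $B_j$ is closed under edges of gain less than $j$.

Each $B_j$ is nonempty. Suppose that $B_{j+1}\ne\emptyset=B_j$. From any node of $B_{j+1}$, we could follow edges of gain less than $j$, then play grade $j$ with an unlucky toss, and repeat. This path stays in $B_{j+1}$. Its largest recurring priority is $2j-1$, which violates $\Phi$.

Following unlucky edges shows that $B_1$ has a node on every large level. Next, each $\Psi_i$ has positive probability. By Lemma~\ref{lem:levy}, every large level therefore has a node from which only $a_i$ is ever played, with probability greater than $1/2$. These $n$ nodes are distinct and lie outside $B_3$. Thus there is $l_0$ such that
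\begin{equation}\label{eq:one}
 \text{every level $l\ge l_0$ has a node in $B_1$ and at most one node in $B_3\setminus B_1$.}
\end{equation}

\paragraph{Contradiction.}
Condition on reaching a node of $B_1$ on level $l_0$. The $\Psi_i$ are disjoint, so their union has probability one, and the play must almost surely leave $B_2$.

Suppose that it first does so by an edge from level $l'$. This edge has gain at least $2$ and grade at most $1$, so it is a lucky edge of grade $1$. It therefore leads from $B_2\setminus B_1$ to $B_3\setminus B_2$. Let $l<l'$ be the last earlier level on which the play was in $B_1$. The toss on level $l$ was lucky too. All levels $l+1,\dots,l'$ have a node in $B_2\setminus B_1$, and by \eqref{eq:one} level $l'+1$ has none. So $l'$ is determined by $l$ and the strategy.

Leaving $B_2$ thus requires, for some $l\ge l_0$, lucky tosses on level $l$ and on one prescribed later level. The tosses are independent and do not depend on the actions. So the probability of leaving $B_2$ is at most $\sum_{l\ge1}(l+1)^{-2}<1$, a contradiction. \qed

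\section{Conclusion and Future Work}

Next to a step counter, one sure parity objective and $n$ Muller thresholds need, in the worst case, exactly $n+2$ modes in finite MDPs and exactly $n+3$ in countable MDPs. For a single threshold, one bit is not enough and two bits always are.

We have not determined the exact number for a general sure Muller objective with non-strict thresholds in countable MDPs, since Lemma~\ref{lem:ladder} relies on the linear order of priorities. Nor do we know whether fewer than seven priorities can force $n+3$ modes. Our results concern the existence of small strategies, and we have not studied the cost of computing them. Finally, it would be interesting to know the exact memory next to a step counter in the stochastic games of~\cite{CP19,DG26}. There, a phase cannot be fitted to the distribution at its start, because the opponent influences that distribution.

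\end{document}
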